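\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\theta}
\newcommand{\pa}{\partial}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{An optimal information matrix test for normality of innovations, valid without stationarity, identification or fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Song (2024) obtained the limiting null distribution of the information matrix (IM) test for normality of innovations in smooth, stationary and identified models of fixed dimension. We prove their theorem without third derivatives and extend it to local alternatives. Every IM statistic turns out to be a noisy function of one two-dimensional IM statistic, which is therefore the optimal choice. Our main result is that, for this statistic, all the regularity conditions can be replaced by a bound $K_n$ on the entropy of the model and on the log-likelihood deficit of the fit. The chi-square limit and the full local power hold if $K_n=o(n^{1/4})$ and, after a truncation, if $K_n=o(\sqrt n)$. Both rates are sharp, and no test of any kind can improve the second. Applications include a threshold moving average model with unknown threshold, and GARCH and double autoregressive models that may be explosive and of growing order.
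\end{abstract}

\noindent{\bf Key words and phrases}: information matrix test, normality test, local power, metric entropy, nonstationary time series.

\section{Introduction}

Prediction intervals and risk measures for time series often rest on Gaussian innovations. This assumption has to be checked on residuals, so the effect of fitting on the test must be controlled.

Such control has mostly been obtained one model class at a time. Kilian and Demiroglu (2000) justified the Jarque--Bera test for autoregressive and error-correction models. Kulperger and Yu (2005) did so for stationary GARCH models with an interior parameter and a $\sqrt n$-consistent estimator. Fiorentini, Sentana and Calzolari (2004) and Bontemps and Meddahi (2005) showed that the Hermite statistic of Kiefer and Salmon (1983) is insensitive to estimation in regular parametric location-scale models. For residual empirical processes, see Engler and Nielsen (2009) on nonstationary autoregressions, Neumeyer and Selk (2013) on kernel fits of mixing series, and Mammen (1996) on linear regression of growing dimension.

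Liu and Song (2024) proposed the information matrix (IM) test of White (1982) as a normality test for general time series models. Their main theorem gives its null limit. It requires stationarity, ergodicity, a fixed dimension, an identified interior parameter, a nonsingular information matrix and three derivatives of the likelihood. They studied power by simulation and left open how to choose the elements of the matrix. The link between IM tests and Hermite polynomials is known from Hall (1987) and Amengual, Fiorentini and Sentana (2024), and Croux, Dhaene and Hoorelbeke (2003) computed local power in the normal model. Schumann (2026) treats IM tests for panels with fixed effects under smoothness conditions.

We improve the theorem of Liu and Song in two stages. First, for any choice of elements, we prove it under weaker hypotheses and under local alternatives (Theorem \ref{t1}). This identifies the optimal IM statistic as that of Kiefer and Salmon (Theorem \ref{t2}). Second, we bound the effect of fitting by a finite-sample inequality with absolute constants (Theorem \ref{t3}). For the optimal statistic it removes every requirement listed above (Theorem \ref{t4}), and the parameter estimator need not even be consistent. What remains is a restriction on the size of the model, which we show to be sharp (Theorem \ref{t5}). The statistic is classical; to our knowledge, the inequality and the two thresholds are new.

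Three ideas are borrowed. Replacing a derivative by stochastic equicontinuity is standard (Andrews, 1994). Union bounds for square-root likelihood ratios come from density estimation (Barron and Cover, 1991; Zhang, 2006). Our impossibility result uses the random codebooks of Wyner (1975) and Han and Verd\'u (1993).

Section \ref{s2} states the results, Section \ref{s3} applies them to three models, and Section \ref{s4} concludes. The proofs are in the Appendix.

\section{Main results}\label{s2}

Let $\{\F_t\}$ be a filtration and suppose that
\begin{equation}\label{model}
X_t=\mu_t+\sigma_te_t .
\end{equation}
Here $\mu_t$ and $\sigma_t>0$ are $\F_{t-1}$-measurable. The $e_t$ are identically distributed with mean zero and variance one, and $e_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. We test
\[H_0:\ e_t\sim N(0,1).\]
Unless stated otherwise, $P$ and $\E$ refer to $H_0$, and all conditions are imposed under $H_0$ only. Let $Z$ be a standard normal variable and $\varphi$ its density. The Hermite polynomials are
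\[h_1=x,\qquad h_2=x^2-1,\qquad h_3=x^3-3x,\qquad h_4=x^4-6x^2+3.\]

A \emph{local alternative} is a sequence of densities $f_n$ with mean zero and variance one such that $\sqrt n(\sqrt{f_n}-\sqrt\varphi)\to g\sqrt\varphi/2$ in $L^2(\mathbb R)$, where $g(Z)$ is orthogonal to $1$, $h_1(Z)$ and $h_2(Z)$. Define $P_n^g$ by $dP_n^g/dP=\prod_{t=1}^nf_n(e_t)/\varphi(e_t)$. Thus $e_1,\dots,e_n$ have density $f_n$ and the presample is unchanged. The null hypothesis is the case $f_n=\varphi$, $g=0$. Put
\[
U_n=\frac1{\sqrt n}\sum_{t=1}^n\binom{h_3(e_t)}{h_4(e_t)},\qquad
\kappa=\binom{\kappa_3}{\kappa_4}=\binom{\E[g(Z)h_3(Z)]}{\E[g(Z)h_4(Z)]},\qquad
D=\mathrm{diag}(6,24).
\]

We begin with a parametric model $\{\mu_t(\T),\sigma_t(\T)\}$, $\T\in\Theta\subset\mathbb R^p$, of $\F_{t-1}$-measurable functions that equal $\mu_t,\sigma_t$ at $\T_0$. Let
\[e_t(\T)=\frac{X_t-\mu_t(\T)}{\sigma_t(\T)},\qquad l_t(\T)=-\log\sigma_t(\T)-\tfrac12e_t^2(\T).\]
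Let $d_t(\T)$ collect $q$ chosen elements of $\pa^2_{\T\T'}l_t+\pa_\T l_t\,\pa_{\T'}l_t$. A tilde marks a quantity computed from initial values. With $\hat\T_n$ the Gaussian quasi-maximum likelihood estimator (QMLE), the IM statistic is
\[T_n=\frac1{\sqrt n}\sum_{t=1}^n\tilde d_t(\hat\T_n).\]

The $N(\mu,\sigma^2)$ density $f$ satisfies $\pa_\mu^kf/f=\sigma^{-k}h_k((x-\mu)/\sigma)$ and $\pa_{\sigma^2}f=\pa_\mu^2f/2$. Put $a_t=\pa_\T\mu_t/\sigma_t$ and $b_t=\pa_\T\sigma_t^2/(2\sigma_t^2)$. The chain rule gives $\pa_\T l_t=a_th_1+b_th_2$ and
\begin{equation}\label{herm}
\pa^2_{\T\T'}l_t+\pa_\T l_t\,\pa_{\T'}l_t
=\frac{\pa^2_{\T\T'}\mu_t}{\sigma_t}h_1+\Big(a_ta_t'+\frac{\pa^2_{\T\T'}\sigma_t^2}{2\sigma_t^2}\Big)h_2+(a_tb_t'+b_ta_t')h_3+b_tb_t'h_4,
\end{equation}
with each $h_k$ evaluated at $e_t(\T)$. In particular $d_t:=d_t(\T_0)=\sum_{k=1}^4W_{tk}h_k(e_t)$ for $\F_{t-1}$-measurable vectors $W_{tk}$. Write $s_t=\pa_\T l_t(\T_0)$ and consider the following conditions.

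\begin{enumerate}
\item[\bf R1.] $\{(e_t,\mu_t(\cdot),\sigma_t(\cdot))\}$ is strictly stationary and ergodic, and $\mu_t(\cdot)$, $\sigma_t^2(\cdot)$ are twice continuously differentiable on a ball $N_0$ centred at $\T_0$.
\item[\bf R2.] $\mathcal I=\E[s_ts_t']$ is finite and nonsingular, and $\E\sup_{N_0}\|\pa^2_{\T\T'}l_t\|<\infty$.
\item[\bf R3.] $\sqrt n(\hat\T_n-\T_0)=\mathcal I^{-1}n^{-1/2}\sum_ts_t+o_P(1)$ and $\sum_t\sup_{N_0}\|\tilde d_t(\T)-d_t(\T)\|=o_P(\sqrt n)$.
\item[\bf R4.] $\E\|d_t\|^2<\infty$ and, for some $\gamma\in(0,1]$, $\E J_t^{2/(1+\gamma)}<\infty$, where
\[J_t=\sup_{\T\ne\vartheta\in N_0}\frac{\|d_t(\T)-d_t(\vartheta)\|}{\|\T-\vartheta\|^\gamma}.\]
\end{enumerate}

\begin{theorem}\label{t1}
Assume {\bf R1}--{\bf R4}, and put
\[V=\E[d_td_t']-\E[d_ts_t']\,\mathcal I^{-1}\E[s_td_t'],\qquad \Gamma=(\E W_{t3},\E W_{t4})\in\mathbb R^{q\times2}.\]
Under $P_n^g$,
\[(U_n,\ T_n-\Gamma U_n)\dto N_2(\kappa,D)\otimes N_q(0,V-\Gamma D\Gamma').\]
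In particular $T_n\dto N_q(\Gamma\kappa,V)$, and $T_n\dto N_q(0,V)$ under $H_0$.
\end{theorem}

\begin{remark}
This contains Theorem 2 of Liu and Song (2024). Their model and their conditions A1--A7 and C4 give {\bf R1}--{\bf R3}; the expansion of $\hat\T_n$ is in the proof of their Theorem 1. Their C1--C3 give {\bf R4} with $\gamma=1$, by the mean value theorem. Any H\"older exponent now suffices. The formula for $V$ is that of Lancaster (1984). Remark 2 of Liu and Song prints it with a plus sign, which should be a minus sign.
\end{remark}

Thus $T_n$ is asymptotically $\Gamma U_n$ plus independent noise whose law does not depend on the alternative. This settles the choice of elements as far as local power is concerned.

\begin{theorem}\label{t2}
Assume {\bf R1}--{\bf R4}. Let $V$ be nonsingular and let $\hat V_n$ be consistent for it under $H_0$. Under $P_n^g$,
\[T_n'\hat V_n^{-1}T_n\dto\chi^2_q(\lambda),\qquad \lambda=\kappa'\Gamma'V^{-1}\Gamma\kappa\le\frac{\kappa_3^2}6+\frac{\kappa_4^2}{24}.\]
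At every level and for every choice of elements, the local power of the IM test is at most that of
\begin{enumerate}
\item[(a)] the $\chi_2^2$ test based on $U_n'D^{-1}U_n$, if $q\ge2$;
\item[(b)] the two-sided test based on $\Gamma U_n$, if $q=1$ and $\Gamma\neq0$;
\item[(c)] the two-sided test based on the second coordinate of $U_n$, if $\kappa_3=0$.
\end{enumerate}
\end{theorem}

We now drop {\bf R1}--{\bf R4} and keep only (\ref{model}). Every object may depend on $n$. A \emph{fit} is any sequence of random variables $(\hat\mu_t,\hat\sigma_t)_{t\le n}$ with $\hat\sigma_t>0$; it may use the whole sample. Its residuals are $\hat e_t=(X_t-\hat\mu_t)/\hat\sigma_t$.

The residual version of $U_n$ is itself an IM statistic. Suppose that the model has a free intercept and a free constant variance $\sigma^2$. By (\ref{herm}), it is then $\mathrm{diag}(2\hat\sigma^3,4\hat\sigma^4)T_n$ for the elements (intercept, $\sigma^2$) and $(\sigma^2,\sigma^2)$. For a general fit, it arises in the same way from the family with mean $\hat\mu_t+m\hat\sigma_t$ and variance $v\hat\sigma_t^2$ at $(m,v)=(0,1)$.

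We also need a truncated version. Let
\[\Psi(B)=\{\psi\in C^2(\mathbb R):\ \E\psi(Z)=\E\psi'(Z)=\E\psi''(Z)=0,\ \sup|\psi''|\le B\}.\]
For $1\le\tau\le\infty$ put $[x]_\tau=\max(-\tau,\min(x,\tau))$. For $k=3,4$, define $\psi_{k,\tau}$ by
\[\psi_{k,\tau}''(x)=h_k''([x]_\tau)-\E h_k''([Z]_\tau),\qquad \E\psi_{k,\tau}(Z)=\E\psi_{k,\tau}'(Z)=0 .\]
Then $\psi_{k,\infty}=h_k$, and $\psi_{k,\tau}\in\Psi(12\tau^2)$ for finite $\tau$. Our statistics are
\[\hat U_n(\tau)=\frac1{\sqrt n}\sum_{t=1}^n\binom{\psi_{3,\tau}(\hat e_t)}{\psi_{4,\tau}(\hat e_t)},\qquad \IM_n(\tau)=\hat U_n(\tau)'D^{-1}\hat U_n(\tau).\]
The Kiefer--Salmon statistic is $\IM_n(\infty)$.

To measure the size of a model, call $\nu=(\mu_t^\nu,\sigma_t^\nu)_{t\le n}$ a \emph{rule} if $\mu_t^\nu$ and $\sigma_t^\nu>0$ are $\F_{t-1}$-measurable. Its residuals and Gaussian log-likelihood are
\[e_t^\nu=\frac{X_t-\mu_t^\nu}{\sigma_t^\nu},\qquad L(\nu)=-\sum_{t=1}^n\Big\{\log\sigma_t^\nu+\tfrac12(e_t^\nu)^2\Big\}.\]
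Define $L_0$ and $\hat L$ in the same way from $(\mu_t,\sigma_t)$ and from the fit. Say that $\nu$ \emph{covers} the fit if
\begin{equation}\label{cover}
|\mu_t^\nu-\hat\mu_t|\vee|\sigma_t^\nu-\hat\sigma_t|\le\hat\sigma_t/n\qquad\text{for all }t\le n.
\end{equation}

\begin{theorem}\label{t3}
There is an absolute constant $C$ with the following property. Let $n\ge24$, let $\N$ be a fixed finite set of rules, and let $K\ge\max(1,\log|\N|)$. Let $A$ be the event that some $\nu\in\N$ covers the fit and that $\hat L\ge L_0-K$. Under $H_0$, for all $B>0$, $\psi\in\Psi(B)$ and $x\ge0$,
\begin{align}
P\Big(A,\ \Big|\sum_{t=1}^n\{\psi(\hat e_t)-\psi(e_t)\}\Big|>CB(K+x)\Big)&\le3e^{-x},\label{b1}\\
P\Big(A,\ \max_{t\le n}\hat e_t^2>C(K+x+\log n)\Big)&\le2e^{-x}.\label{b2}
\end{align}
\end{theorem}

For a deterministic sequence $K_n\ge1$, consider two conditions.
\begin{enumerate}
\item[\bf E1.] There are finite sets $\N_n$ of rules with $\log|\N_n|=O(K_n)$ such that, with probability tending to one, some member of $\N_n$ covers the fit.
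\item[\bf E2.] $(L_0-\hat L)^+=O_P(K_n)$.
\end{enumerate}
The sets $\N_n$ are not used to compute the test and may depend on the true law. Condition {\bf E2} is automatic when the likelihood is maximized over a model that contains the true rule.

\begin{theorem}\label{t4}
Assume {\bf E1}, {\bf E2} and one of the following:
\begin{enumerate}
\item[(a)] $\tau_n\to\infty$ and $\tau_n^2K_n=o(\sqrt n)$;
\item[(b)] $\tau_n=\infty$ and $K_n=o(n^{1/4})$.
\end{enumerate}
Then $\hat U_n(\tau_n)-U_n\to0$ in probability, under $H_0$ and under every local alternative. Hence
\[\IM_n(\tau_n)\dto\chi_2^2\ \text{ under }H_0,\qquad
\IM_n(\tau_n)\dto\chi_2^2\Big(\frac{\kappa_3^2}6+\frac{\kappa_4^2}{24}\Big)\ \text{ under }P_n^g.\]
\end{theorem}

The test thus attains the noncentrality bound of Theorem \ref{t2}. A sequence $\tau_n$ as in (a) exists whenever $K_n=o(\sqrt n)$. Neither rate can be relaxed.

\begin{theorem}\label{t5}
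Let $c>0$.
\begin{enumerate}
\item[(a)] There are finite models $\Theta_n$ containing the true rule, with $\log|\Theta_n|\le cn^{1/4}$ for large $n$, for which the maximum likelihood fit gives $\IM_n(\infty)\dto\chi_2^2(c^4/384)$ under $H_0$.
\item[(b)] There are finite models $\Theta_n$ with $\log|\Theta_n|\le c\sqrt n$ for large $n$, a rule $\T_0\in\Theta_n$, and a local alternative with $\kappa_4=c/4$, with the following property. If any sequence of tests has asymptotic level $\alpha$ uniformly over $\Theta_n$ under Gaussian innovations, then its asymptotic power against that alternative at $\T_0$ is at most $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t4} cannot hold for arbitrary elements. Take $\mu_t(\T)=\T+\T^2$, $\sigma_t=1$, $\Theta=[0,1]$ and $\T_0=0$. Conditions {\bf E1} and {\bf E2} hold with $K_n=\log n$. But (\ref{herm}) gives $T_n\dto2\min(Z_1,0)+\sqrt2Z_2$ with independent standard normal $Z_1,Z_2$, and this limit is not normal.
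\end{remark}

\begin{remark}
The model need not be exactly correct. For any rule $\nu$ we have $\E(L(\nu)-L_0)^+\le\E e^{L(\nu)-L_0}=1$. Hence the QMLE satisfies {\bf E2} as soon as the model contains a rule with Kullback--Leibler divergence $\E(L_0-L(\nu))=O(K_n)$. Penalized selection among $e^{O(K_n)}$ models is also covered, by taking the union of their nets, if the penalties are nonnegative and that of the true model is $O(K_n)$.
\end{remark}

\section{Applications}\label{s3}

From now on the fit is $(\tilde\mu_t(\hat\T_n),\tilde\sigma_t(\hat\T_n))$, with $\hat\T_n$ the QMLE over $\Theta_n$. There is a simple way to check {\bf E1}. Suppose that $\Theta_n\subset[-n^c,n^c]^{p_n}$ for some $c$ and that, with probability tending to one,
\begin{equation}\label{lip}
|\tilde\mu_t(\T)-\tilde\mu_t(\vartheta)|+|\tilde\sigma_t(\T)-\tilde\sigma_t(\vartheta)|\le n^c\|\T-\vartheta\|_\infty\,\tilde\sigma_t(\T)
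\end{equation}
for all $t\le n$ and $\T,\vartheta\in\Theta_n$. An $n^{-c-1}$-net of $\Theta_n$ then gives {\bf E1} with $K_n=p_n\log n$. So the truncated test tolerates $o(\sqrt n/\log n)$ parameters. For instance, (\ref{lip}) holds for neural networks of bounded depth with Lipschitz activations, if the widths, weights, inputs and $1/\tilde\sigma_t$ are bounded by powers of $n$. We now return to the three models of Liu and Song (2024).

\subsection{Threshold MA(1) model}\label{s31}
Let
\[X_t=(\phi+\xi I(X_{t-1}\le u))\sigma e_{t-1}+\sigma e_t,\]
with arbitrary finite starting values. Liu and Song take the threshold $u$ as known; here it is estimated. The parameter space is given by $|\phi|\le1$, $|\phi+\xi|\le1$, $c\le\sigma\le1/c$ and $u\in\mathbb R$, where $0<c<1$. The fitted means are $\tilde\mu_1=0$ and
\[\tilde\mu_t=(\phi+\xi I(X_{t-1}\le u))(X_{t-1}-\tilde\mu_{t-1}).\]

\begin{theorem}\label{t6}
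If $|\phi_0|<1$ and $|\phi_0+\xi_0|<1$, then {\bf E1} and {\bf E2} hold with $K_n=\log n$. In particular $\IM_n(\infty)\dto\chi^2_2$ under $H_0$.
\end{theorem}

The likelihood is discontinuous in $u$, and $u$ is not identified when $\xi_0=0$. By (\ref{herm}), the $(\sigma^2,\sigma^2)$ element equals $h_4/(4\sigma^4)$. Liu and Song found this element best in simulations with symmetric alternatives, in agreement with Theorem \ref{t2}(c).

\subsection{GARCH model}\label{s32}
Fit $\tilde\mu_t=0$ and
\[\tilde\sigma_t^2(\T)=\omega+\sum_{i=1}^{k_1}\alpha_iX_{t-i}^2+\sum_{j=1}^{k_2}\beta_j\tilde\sigma_{t-j}^2(\T),\]
with presample values set to zero. The orders may grow, with $p_n=1+k_1+k_2\le n$. Let $\Theta_n=[c,1/c]\times[0,1/c]^{k_1+k_2}$, where $0<c<1$.

\begin{theorem}\label{t7}
Let the data follow a fixed GARCH model with arbitrary finite presample values. Suppose that its parameter, padded with zeros, lies in $\Theta_n$ and satisfies $\sum_j\beta_{0j}<1$. Then {\bf E1} and {\bf E2} hold with $K_n=p_n\log n$.
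\end{theorem}

The process may be explosive, and the parameter may be on the boundary or unidentified. Theorem \ref{t4} applies if $p_n\log n=o(\sqrt n)$, and without truncation if $p_n\log n=o(n^{1/4})$.

The optimal combination of elements against symmetric alternatives is explicit. Let $\bar\T=(\omega,\alpha_1,\dots,\alpha_{k_1},0,\dots,0)'$. Since $\tilde\sigma_t^2$ is linear in $(\omega,\alpha)$, multiplying (\ref{herm}) by $\bar\T'$ and $\bar\T$ on the two sides gives exactly $h_4/4$.

\subsection{DAR model}
Consider the double autoregressive (DAR) model of order $k<n$,
\[X_t=\sum_{i=1}^k\phi_iX_{t-i}+e_t\Big(\omega+\sum_{i=1}^k\alpha_iX_{t-i}^2\Big)^{1/2},\]
with observed starting values. Let $\Theta_n$ be given by $|\phi_i|\le n$ and $\omega,\alpha_i\in[1/n,n]$, and let $\T_0\in\Theta_n$. For every $\T\in\Theta_n$, both $1$ and $|X_{t-i}|$ are at most $\sqrt n\,\sigma_t(\T)$. Therefore
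\[|\mu_t(\T)-\mu_t(\vartheta)|\le k\sqrt n\,\|\T-\vartheta\|_\infty\sigma_t(\T),\qquad
|\sigma_t^2(\T)-\sigma_t^2(\vartheta)|\le(k+1)n\|\T-\vartheta\|_\infty\sigma_t^2(\T).\]
This gives (\ref{lip}), and $\hat L\ge L_0$ by definition. Hence {\bf E1} and {\bf E2} hold with $K_n=k\log n$, with no stationarity restriction on $\T_0$. Here $\bar\T=(0,\dots,0,\omega,\alpha_1,\dots,\alpha_k)'$ extracts $h_4/4$ from (\ref{herm}).

\section{Concluding remarks}\label{s4}

One two-dimensional IM statistic carries all the local information that IM tests have about the innovation law. After truncation it is valid in every model of entropy $o(\sqrt n)$, and no test can do better in general. Theorem \ref{t3} also applies to Cholesky residuals of a conditionally Gaussian vector series, since listing the coordinates one after another yields a series of the form (\ref{model}).

Some limits should be noted. The thresholds are sharp in terms of $K_n$, and our translation into a number of parameters costs a factor $\log n$. The power statements concern local alternatives, and no IM test has local power when $\kappa=0$. We have not studied the choice of $\tau_n$ in small samples.

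\section{Appendix}

The letter $C$ denotes constants that may change from line to line. We use the standard expansion
\begin{equation}\label{lan}
\log\frac{dP_n^g}{dP}=\frac1{\sqrt n}\sum_{t=1}^ng(e_t)-\tfrac12\E g^2(Z)+o_P(1),
\end{equation}
the contiguity that it implies, and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Chapter 6).

\subsection{Proofs for Section \ref{s2}}

\noindent{\bf Proof of Theorem \ref{t1}.}
Fix $M$ and put $\T_z=\T_0+z/\sqrt n$ for $\|z\|\le M$. We show, one coordinate of $d_t$ at a time, that
\begin{equation}\label{lin}
\sup_{\|z\|\le M}\Big|\frac1{\sqrt n}\sum_{t=1}^n\{d_t(\T_z)-d_t\}+\E[d_ts_t']z\Big|=o_P(1).
\end{equation}
Write $\E_t=\E(\cdot\mid\F_{t-1})$, which here is integration over $e_t$. Let $m=2/(1+\gamma)\in[1,2)$.

\emph{Step 1: the martingale part.} Choose $0<\eta<\gamma$ and $k\ge2$ with $\eta k>p$. Let $\mathbb B$ be the fractional Sobolev space on the ball $\|z\|\le M$ with norm
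\[\|f\|_{\mathbb B}^k=\int|f|^k+\iint\frac{|f(z)-f(w)|^k}{\|z-w\|^{p+\eta k}}\,dz\,dw .\]
Then $\sup|f|\le C\|f\|_{\mathbb B}$ (Di Nezza, Palatucci and Valdinoci, 2012, Theorem 8.2). The space $\mathbb B$ is isometric to a closed subspace of an $L^k$ space with $k\ge2$. Hence martingale differences $\zeta_t$ in $\mathbb B$ satisfy
\begin{equation}\label{type}
\E\Big\|\sum_t\zeta_t\Big\|_{\mathbb B}^r\le C\sum_t\E\|\zeta_t\|_{\mathbb B}^r,\qquad1\le r\le2
\end{equation}
(Pisier, 1975).

The function $\xi_t(z)=n^{\gamma/2}\{d_t(\T_z)-d_t\}$ has $\|\xi_t\|_{\mathbb B}\le CJ_t$. Split $\xi_t$ according to whether $J_t\le a$, and centre each piece by $\E_t$. Apply (\ref{type}) with $r=2$ to the first piece and with $r=m$ to the second. This gives
\[n^{-1/m}\,\E\Big\|\sum_t(\xi_t-\E_t\xi_t)\Big\|_{\mathbb B}\le Ca\,n^{1/2-1/m}+C\{\E[J_t^mI(J_t>a)]\}^{1/m}.\]
Let $n\to\infty$ and then $a\to\infty$. Since $1/m=(1+\gamma)/2$ and $\E_td_t=0$, the summands in (\ref{lin}) may be replaced by $\E_td_t(\T_z)$.

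\emph{Step 2: the compensator.} For a polynomial $Q$ in $e_t$ of degree at most four with $\F_{t-1}$-measurable coefficients, put $|Q|_t=\E_t|Q|$. This norm is equivalent to any norm of the coefficient vector. If $R$ has degree at most two and $|R|_t$ is below a small absolute constant, then $|R|\le(1+e_t^2)/4$, and so
\begin{equation}\label{poly}
|\E_t[Q(e^R-1)]|\le C|Q|_t|R|_t,\qquad|\E_t[Q(e^R-1-R)]|\le C|Q|_t|R|_t^2 .
\end{equation}
Take $R_{t,z}=l_t(\T_z)-l_t(\T_0)$ and $G_t=\E_t\sup_{N_0}\|\pa^2_{\T\T'}l_t\|$. By Taylor's theorem,
\[|R_{t,z}-z's_t/\sqrt n|_t\le CG_t/n,\qquad\rho_t:=\sup_z|R_{t,z}|_t\le C\big(\E_t\|s_t\|/\sqrt n+G_t/n\big).\]
The maximum of $n$ identically distributed integrable variables is $o_P(n)$. Thus {\bf R2} and {\bf R4} give
\[\max_t\rho_t=o_P(1),\qquad\sum_t\rho_t^2=O_P(1),\qquad\max_t|d_t|_t=o_P(\sqrt n).\]

By (\ref{herm}), $\E_t[d_t(\T_z)e^{R_{t,z}}]=0$. Hence $\E_td_t(\T_z)=-\E_t[d_t(\T_z)(e^{R_{t,z}}-1)]$. Apply (\ref{poly}) to $Q=d_t$ and to $Q=d_t(\T_z)-d_t$. With probability tending to one, for all $t$ and $z$,
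\[\big|\E_td_t(\T_z)+n^{-1/2}\E_t[d_ts_t']z\big|\le C|d_t|_t(\rho_t^2+G_t/n)+Cn^{-\gamma/2}(\E_tJ_t)\rho_t.\]
Sum over $t$ and divide by $\sqrt n$. The first term on the right contributes $o_P(1)$. By H\"older's inequality the second contributes at most
\[C\Big(\frac1n\sum_t(\E_tJ_t)^m\Big)^{1/m}\|(\rho_t)_{t\le n}\|_{\ell^{m^*}},\qquad m^*=\frac2{1-\gamma}\in(2,\infty].\]
This is $o_P(1)$, because the $\ell^2$ norm of $(\rho_t)$ is $O_P(1)$ and its $\ell^\infty$ norm is $o_P(1)$. The ergodic theorem for $\E_t[d_ts_t']$ now proves (\ref{lin}).

\emph{Step 3: the limit.} By (\ref{lin}) and {\bf R3},
\[T_n=\frac1{\sqrt n}\sum_td_t^*+o_P(1),\qquad d_t^*=d_t-\E[d_ts_t']\mathcal I^{-1}s_t.\]
Let $\mathbf h_t=(h_3(e_t),h_4(e_t))'$. The score involves only $h_1$ and $h_2$, so $\E[d_t^*\mathbf h_t']=\Gamma D$ and $\E[d_t^*g(e_t)]=\Gamma\kappa$. Also $\mathrm{cov}(d_t^*)=V$. Hence $d_t^*-\Gamma\mathbf h_t$ has covariance $V-\Gamma D\Gamma'$ and is uncorrelated with $\mathbf h_t$ and $g(e_t)$. These variables form a stationary, ergodic, square integrable martingale difference sequence. The martingale central limit theorem, (\ref{lan}) and Le Cam's third lemma finish the proof. \hfill$\Box$

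\medskip\noindent{\bf Proof of Theorem \ref{t2}.}
The limit follows from Theorem \ref{t1} and contiguity. Since $V-\Gamma D\Gamma'$ is positive semidefinite, we have, with $0/0=0$,
\[\lambda=\sup_w\frac{(w'\Gamma\kappa)^2}{w'Vw}\le\sup_w\frac{(w'\Gamma\kappa)^2}{w'\Gamma D\Gamma'w}\le\kappa'D^{-1}\kappa.\]
So each competitor in (a)--(c) has noncentrality at least $\lambda$ and has $k\le q$ degrees of freedom. The power of a chi-square test increases with the noncentrality. For fixed $\lambda$, a $\chi_q^2(\lambda)$ variable is a $\chi_k^2(\lambda)$ variable plus an independent central one. The $\chi^2_q$ test is therefore a randomized test in the family $\chi_k^2(\lambda)$. That family has monotone likelihood ratio, so its upper-tail test is at least as powerful. \hfill$\Box$

\medskip
The next lemma is the key to Theorem \ref{t3}. It says that the effect of any error in location and scale on $\psi$ is paid for by the loss in likelihood.

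\begin{lm}\label{key}
Let $\psi\in\Psi(1)$, $r>0$, $\delta\in\mathbb R$ and $|\lambda|\le1/20$. Put $Y=rZ+\delta$ and $\ell=\log r-(Y^2-Z^2)/2$. Then
\[\E\exp\{\ell/2+\lambda(\psi(Y)-\psi(Z))\}\le1 .\]
\end{lm}

\begin{proof}
Put $u=\sqrt{2/(1+r^2)}$, $v=ru$ and $y=\delta u/2$, so that $u^2+v^2=2$. Completing the square shows that the expectation equals
\[\sqrt{uv}\,e^{-y^2/2}\,\E e^{\lambda G(Z)},\qquad G(x)=\psi(vx+uy)-\psi(ux-vy).\]
Let $a=|u-v|\le\sqrt2$ and $\Delta=a^2/4+y^2/2$. Since $uv=1-a^2/2$, the factor in front is at most $e^{-\Delta}$.

We first bound the mean of $G$. We have $\E\psi'(Z)=0$ and $\E[Z\psi'(Z)]=\E\psi''(Z)=0$. Taylor expansion around $Z$ therefore gives $|\E\psi(sZ+w)|\le\{(s-1)^2+w^2\}/2$ for all real $s,w$. As $1$ lies between $u$ and $v$,
\[|\E G(Z)|\le\tfrac12\{(u-1)^2+(v-1)^2+2y^2\}\le2\Delta.\]

Next, $|\psi'(x)|=|\E\{\psi'(x)-\psi'(Z)\}|\le1+|x|$. Also
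\[G'(x)=v\{\psi'(vx+uy)-\psi'(ux-vy)\}+(v-u)\psi'(ux-vy).\]
Using $u,v\le\sqrt2$ and $u+v\le2$, we get
\[|G'(x)|\le\sqrt2(a|x|+2|y|)+a(1+\sqrt2|x|+\sqrt2|y|)\le2\sqrt2\,a|x|+a+5|y|.\]
Hence $G'(x)^2\le24a^2x^2+3a^2+75y^2$.

The Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2) states that
\[\E e^{\lambda(G(Z)-\E G(Z))}\le\E e^{\beta G'(Z)^2},\qquad\beta=\pi^2\lambda^2/8.\]
Here $\beta\le1/320$, so $48\beta a^2\le1/2$ and $\E e^{24\beta a^2Z^2}=(1-48\beta a^2)^{-1/2}\le e^{48\beta a^2}$. Consequently
\[\log\E e^{\lambda G(Z)}\le2|\lambda|\Delta+\beta(51a^2+75y^2)\le\Big(\frac1{10}+\frac{204}{320}\Big)\Delta\le\Delta.\qedhere\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{t3}.}
By scaling, take $B=1$. For a rule $\nu$ we have $e_t^\nu=r_te_t+\delta_t$, where $r_t=\sigma_t/\sigma_t^\nu$ and $\delta_t=(\mu_t-\mu_t^\nu)/\sigma_t^\nu$ are $\F_{t-1}$-measurable. Put
\[\Lambda_\nu=L(\nu)-L_0,\qquad S_\nu=\sum_t(e_t^\nu)^2,\qquad F_\nu=\sum_t\{\psi(e_t^\nu)-\psi(e_t)\}.\]
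Conditioning successively and using Lemma \ref{key} gives $\E\exp(\Lambda_\nu/2\pm F_\nu/20)\le1$. Under the probability measure $e^{\Lambda_\nu}dP$, the $e_t^\nu$ are i.i.d.\ standard normal. Hence
\[\E\exp(\Lambda_\nu+S_\nu/4)=2^{n/2},\qquad\E\exp\{\Lambda_\nu+(e_t^\nu)^2/4\}=\sqrt2 .\]
Markov's inequality and a union bound show that the following hold for all $\nu\in\N$, outside events of probability at most $e^{-x}$, $2e^{-x}$ and $e^{-x}$ respectively:
\begin{align}
\Lambda_\nu+S_\nu/4&\le K+x+n,\label{u1}\\
\Lambda_\nu/2+|F_\nu|/20&\le K+x,\label{u2}\\
\Lambda_\nu+\max_t(e_t^\nu)^2/4&\le K+x+\log(2n).\label{u3}
\end{align}

On $A$, take a rule $\nu$ that covers the fit. By (\ref{cover}),
\[|\hat e_t-e_t^\nu|\le(1+|e_t^\nu|)/n,\qquad|\log(\sigma_t^\nu/\hat\sigma_t)|\le2/n.\]
In particular $|\hat e_t|\le1+2|e_t^\nu|$. Together with $|\psi'(w)|\le1+|w|$, these bounds give
\begin{equation}\label{tr}
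|\hat L-L(\nu)|\le5+3S_\nu/n,\qquad\sum_t|\psi(\hat e_t)-\psi(e_t^\nu)|\le4+4S_\nu/n .
\end{equation}
Since $\hat L\ge L_0-K$, it follows that $-\Lambda_\nu\le K+5+3S_\nu/n$. Insert this in (\ref{u1}) and use $3/n\le1/8$. We obtain $S_\nu/8\le2K+x+n+5$. As $K\ge1$,
\[S_\nu/n\le C(K+x),\qquad-\Lambda_\nu\le C(K+x).\]
Now (\ref{u2}) and (\ref{tr}) give (\ref{b1}). Likewise, (\ref{u3}) and $|\hat e_t|\le1+2|e_t^\nu|$ give (\ref{b2}). \hfill$\Box$

\begin{lm}\label{trunc}
For $k=3,4$ and $1\le\tau<\infty$, the difference $f=h_k-\psi_{k,\tau}$ satisfies
\[\{\E f^2(Z)\}^{1/2}\le Ce^{-\tau^2/5},\qquad\sup_{|x|\le\tau}|f(x)|\le C\tau^2e^{-\tau^2/5}.\]
\end{lm}

\begin{proof}
Both $f(Z)$ and $f'(Z)$ have mean zero, and $f''(Z)$ is the centred version of $h_k''(Z)-h_k''([Z]_\tau)$. Two applications of the Gaussian Poincar\'e inequality give
\[\E f^2(Z)\le\E f''(Z)^2\le144\,\E[Z^4I(|Z|>\tau)]\le Ce^{-2\tau^2/5}.\]
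On $[-\tau,\tau]$ the function $f$ is a polynomial of degree at most two. Its coefficients are bounded by a constant times its $L^2$ norm on $[-1,1]$, hence by $Ce^{-\tau^2/5}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t4}.}
By {\bf E1} and {\bf E2}, the event $A$ of Theorem \ref{t3} has probability arbitrarily close to one for large $n$, if $K$ is a large enough multiple of $K_n$.

In case (a), (\ref{b1}) gives
\[\sum_t\{\psi_{k,\tau_n}(\hat e_t)-\psi_{k,\tau_n}(e_t)\}=O_P(\tau_n^2K_n)=o_P(\sqrt n).\]
By Lemma \ref{trunc}, $n^{-1/2}\sum_t(\psi_{k,\tau_n}-h_k)(e_t)$ has mean zero and variance tending to zero. Thus $\hat U_n(\tau_n)=U_n+o_P(1)$.

In case (b) we have $K_n(K_n+\log n)=o(\sqrt n)$. Choose $M_n\to\infty$ so slowly that $\bar\tau_n^2=M_n(K_n+\log n)$ satisfies $\bar\tau_n^2K_n=o(\sqrt n)$. By (\ref{b2}), $\max_t|\hat e_t|\le\bar\tau_n$ with probability tending to one. On that event Lemma \ref{trunc} gives
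\[\|\hat U_n(\infty)-\hat U_n(\bar\tau_n)\|\le C\sqrt n\,\bar\tau_n^2e^{-\bar\tau_n^2/5}\to0,\]
and case (a) applies to $\bar\tau_n$.

Contiguity carries both conclusions over to $P_n^g$. Finally, $U_n\dto N_2(\kappa,D)$ under $P_n^g$, by (\ref{lan}) and Le Cam's third lemma. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t5}.}
In both parts, $\T_0$ is the rule $\mu_t=0$, $\sigma_t=1$.

(a) Let $m=\lfloor cn^{1/4}\rfloor$. Besides $\T_0$, let $\Theta_n$ contain the $2^m$ rules with $\sigma_t=1$ and
\[\mu_t\in\{-1,1\}\ \ (t\le m),\qquad\mu_t=0\ \ (m<t<n),\qquad\mu_n=\sqrt{m/2}.\]
Then $\log|\Theta_n|\le m$ for $m\ge2$. The best of these rules takes $\mu_t=\mathrm{sign}(e_t)$ for $t\le m$. Its log-likelihood exceeds $L_0$ by
\[\sum_{t\le m}(|e_t|-\tfrac12)+\sqrt{m/2}\,e_n-m/4=m(\sqrt{2/\pi}-3/4)+O_P(\sqrt m).\]
Since $\sqrt{2/\pi}>3/4$, it is selected with probability tending to one. The first $m$ residuals contribute $O_P(m/\sqrt n)=o_P(1)$ to $\hat U_n(\infty)-U_n$. The last residual $\hat e_n=e_n-\sqrt{m/2}$ satisfies $h_3(\hat e_n)/\sqrt n\to0$ and $h_4(\hat e_n)/\sqrt n\to c^2/4$ in probability. Thus $\hat U_n(\infty)=U_n+(0,c^2/4)'+o_P(1)$, which proves (a).

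(b) Let $\epsilon=c/(4\sqrt n)$ and $s=(1+\epsilon)^{-1/2}$. Let $w$ be independent of $Z$, equal to each of $\pm1$ with probability $\epsilon/2$, and zero otherwise. Then $s(Z+w)$ has mean zero, variance one and density
\[f_n(x)=s^{-1}\varphi(x/s)\{1-\epsilon+\epsilon e^{-1/2}\cosh(x/s)\}.\]
For small $\epsilon\ge0$, the derivative of $\sqrt{f_n}$ in $\epsilon$ is bounded by $Ce^{C|x|}\sqrt{\varphi(x)}$. By dominated convergence, $f_n$ is a local alternative with
\[g(x)=\frac c4\Big\{e^{-1/2}\cosh x-1-\tfrac12h_2(x)\Big\}.\]
The Hermite generating function gives $e^{-1/2}\cosh x=1+h_2/2+h_4/24+\cdots$. So $g$ has the required orthogonality, and $\kappa_4=c/4$.

Let $M=\lceil e^{3n\epsilon}\rceil$, and draw independent copies $w_t^j$ of $w$ for $j\le M$ and $t\le n$. Let $\pi_j$ be the Gaussian density of the sample under the rule $\mu_t=sw_t^j$, $\sigma_t=s$, and put $\bar\pi=M^{-1}\sum_j\pi_j$. Averaging over the draw gives $\E\pi_j=f_n^{\otimes n}$. We also have $f_n(x)\ge(1-\epsilon)s^{-1}\varphi(x/s)$ and $\int\varphi^2(y-w)/\varphi(y)\,dy=e^{w^2}$. Hence
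\[\E\int\frac{(\bar\pi-f_n^{\otimes n})^2}{f_n^{\otimes n}}
\le\frac1M\Big(\frac{1-\epsilon+e\epsilon}{1-\epsilon}\Big)^n
\le\exp\Big\{n\epsilon\Big(\frac e{1-\epsilon}-3\Big)\Big\}\to0 .\]
By the Cauchy--Schwarz inequality, we can fix the $w_t^j$ so that $\int|\bar\pi-f_n^{\otimes n}|\to0$.

Let $\Theta_n$ consist of $\T_0$ and these $M$ rules. Then $\log|\Theta_n|\le c\sqrt n$ for large $n$. The power of any test at $f_n^{\otimes n}$ differs by $o(1)$ from its average rejection probability under $\pi_1,\dots,\pi_M$. That average is at most $\alpha+o(1)$. \hfill$\Box$

\subsection{Proofs for Subsection \ref{s31}}

\noindent{\bf Proof of Theorem \ref{t6}.}
The conditional density of $X_t$ is bounded, so $P(|X_t-X_s|\le n^{-3})\le Cn^{-3}$ for $s<t$. Hence, with probability tending to one, $X_1,\dots,X_n$ lie in $[-n,n]$ and are more than $n^{-3}$ apart. On this event, every $u\in\mathbb R$ produces the same indicators $I(X_t\le u)$ as some point of the grid $n^{-3}\mathbb Z\cap[-n-1,n+1]$.

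On the same event the recursion gives $|X_t-\tilde\mu_t|\le n^2$. For fixed $u$, it then shows that $\tilde\mu_t$ is Lipschitz in $(\phi,\xi)$ with constant $2n^3$. So (\ref{lip}) holds in $(\phi,\xi,\sigma)$ for each grid point. The union of the resulting nets has polynomial size, which proves {\bf E1}.

Let $\rho=|\phi_0|\vee|\phi_0+\xi_0|<1$. For $t\ge2$, the true means obey the same recursion as $\tilde\mu_t(\T_0)$. Thus $\delta_t=(\mu_t-\tilde\mu_t(\T_0))/\sigma_0$ satisfies $|\delta_t|\le\rho^{t-1}|\delta_1|$. Hence
\[L_0-\hat L\le\sum_t(e_t\delta_t+\delta_t^2/2)=O_P(1),\]
which proves {\bf E2}. \hfill$\Box$

\subsection{Proofs for Subsection \ref{s32}}

\noindent{\bf Proof of Theorem \ref{t7}.}
In the explosive case (\ref{lip}) is not available, so we use a logarithmic grid. By induction, $\tilde\sigma_t^2(\T)$ is a polynomial in $\T$ of degree at most $t$ with nonnegative coefficients. It is at least $c$ on $\Theta_n$.

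Let $\T^*=(1/c,\dots,1/c)'$. With probability tending to one, $e_1^2,\dots,e_n^2$ and the presample values of $X_t^2$ and $\sigma_t^2$ are at most $n$. On this event, the running maximum of $1$, $X_t^2$, $\sigma_t^2$ and $\tilde\sigma_t^2(\T^*)$ grows by a factor of at most $n^2/c$ per step. Therefore $\max_{t\le n}\tilde\sigma_t^2(\T^*)\le e^{Cn\log n}$.

Given $\T\in\Theta_n$, first replace every coordinate below $e^{-n^2}$ by zero. A monomial containing such a coordinate is at most $e^{-n^2}$ times its value at $\T^*$. So the relative change in $\tilde\sigma_t^2$ is at most $c^{-1}e^{-n^2+Cn\log n}$. Next, round the other coordinates down to the grid $\{e^{j/n^3}:j\in\mathbb Z\}$. This multiplies $\tilde\sigma_t^2$ by a factor in $[e^{-1/n^2},1]$. For large $n$, the rounded version of $\hat\T_n$ therefore covers the fit. Each rounded coordinate takes $O(n^5)$ values, which proves {\bf E1}.

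Once $t$ exceeds the true orders, $\tilde\sigma_t^2(\T_0)-\sigma_t^2$ obeys the homogeneous recursion with coefficients $\beta_{0j}$. Since $\sum_j\beta_{0j}<1$, its absolute value is at most $\Xi\rho^t$, for some $\rho<1$ and a finite random variable $\Xi$. Both variances are at least $c$, so
\[L_0-\hat L\le\frac12\sum_t\Big\{\log\frac{\tilde\sigma_t^2(\T_0)}{\sigma_t^2}+e_t^2\Big(\frac{\sigma_t^2}{\tilde\sigma_t^2(\T_0)}-1\Big)\Big\}\le C\,\Xi\sum_t\rho^t(1+e_t^2)=O_P(1).\]
This proves {\bf E2}. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amengual, D., Fiorentini, G. and Sentana, E. (2024). Multivariate Hermite polynomials and information matrix tests. \emph{Econometrics and Statistics}, published online.
\item Andrews, D. W. K. (1994). Empirical process methods in econometrics. In \emph{Handbook of Econometrics} 4, 2247--2294.
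\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Bontemps, C. and Meddahi, N. (2005). Testing normality: a GMM approach. \emph{J. Econometrics} 124, 149--186.
\item Croux, C., Dhaene, G. and Hoorelbeke, D. (2003). Testing the information matrix equality with robust estimators. Discussion Paper 03.03, K.U. Leuven.
\item Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136, 521--573.
\item Engler, E. and Nielsen, B. (2009). The empirical process of autoregressive residuals. \emph{Econom. J.} 12, 367--381.
\item Fiorentini, G., Sentana, E. and Calzolari, G. (2004). On the validity of the Jarque--Bera normality test in conditionally heteroskedastic dynamic regression models. \emph{Econom. Lett.} 83, 307--312.
\item Hall, A. (1987). The information matrix test for the linear model. \emph{Rev. Econom. Stud.} 54, 257--263.
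\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.
\item Kiefer, N. M. and Salmon, M. (1983). Testing normality in econometric models. \emph{Econom. Lett.} 11, 123--127.
\item Kilian, L. and Demiroglu, U. (2000). Residual-based tests for normality in autoregressions: asymptotic theory and simulation evidence. \emph{J. Bus. Econom. Statist.} 18, 40--50.
\item Kulperger, R. and Yu, H. (2005). High moment partial sum processes of residuals in GARCH models and their applications. \emph{Ann. Statist.} 33, 2395--2422.
\item Lancaster, T. (1984). The covariance matrix of the information matrix test. \emph{Econometrica} 52, 1051--1053.
\item Liu, Z. and Song, J. (2024). Information matrix test for normality of innovations in stationary time series models. arXiv:2407.08565.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24, 307--335.
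\item Neumeyer, N. and Selk, L. (2013). A note on non-parametric testing for Gaussian innovations in AR--ARCH models. \emph{J. Time Series Anal.} 34, 362--367.
\item Pisier, G. (1975). Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20, 326--350.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241.
\item Schumann, M. (2026). The panel information matrix test. arXiv:2610.12350.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 163--179.
\item Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.
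\end{list}}

\end{document}
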